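# Dimension-Free Inverse Reinforcement Learning: A Sharp Threshold in the Number of Transitions per State

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) asks for a reward under which a given expert policy is optimal. Dexter, Bello and Honorio solved $\beta$-separable IRL problems on an interval by drawing one transition from each of many random states. In $d$ dimensions they expected an exponential cost unless the dynamics are restricted. We show that, for a reward that is correct on all but an $\varepsilon$ fraction of states, this cost is decided by the number $m$ of transitions drawn *from each state*. With $|A|$ actions and discount factor $\gamma$, there is a sharp threshold, as $\beta,\varepsilon\to0$, at
$$m^*=\frac{\ln(|A|/\varepsilon)}{\sqrt{2\beta(1-\gamma)}}.$$
Below it, every algorithm needs $e^{\Omega(d)}$ samples, even for transition densities whose derivatives are bounded independently of $d$. Above it, a simple algorithm has a sample complexity independent of $d$, with no assumption beyond separability. For every $m$ above the threshold, we determine the logarithm of the optimal sample complexity up to a constant factor.

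## 1 Introduction

A reward function is often harder to write down than the behavior it should produce. IRL therefore starts from a Markov Decision Process (MDP) and an expert policy, and looks for a reward that makes the policy optimal [18]. When the transition dynamics are unknown, the optimality conditions must be inferred from sampled transitions.

Dexter, Bello and Honorio [6] gave formal guarantees for this task on $[-1,1]$. Their algorithm draws uniformly random states, observes one transition from each, and solves a linear program. On $[-1,1]^d$ they argue that exponential growth in $d$ is unlikely to be avoidable. They escape it by assuming that the dynamics factor into independent components, and they ask what else would let IRL scale with dimension.

Other guarantees also depend on the size or structure of the state space. Komanduru and Honorio introduced $\beta$-separability for finite MDPs [14] and proved a lower bound of order $|S|\log|S|$ [15]. Kamoutsi et al. [10] treat Lipschitz MDPs by sampling constraints and estimating them with a generative model. Lazzati, Mutti and Metelli [16] remove the dependence on $|S|$ for linear MDPs.

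We vary the data instead of restricting the dynamics. Bellman residual minimization is known to need two independent transitions from each state [1, 8], and learning from noisy examples can need several copies of each example [4]. We ask how many transitions per state IRL needs. Deciding whether a reward is correct at one state takes about $\beta^{-2}$. Recovering the distribution of the optimality gap across states to resolution $\beta$ resembles learning a population of coins, which takes about $\beta^{-1}$ tosses per coin [21]. The answer for IRL is smaller than both.

**Contributions.** Throughout, write
$$b=\frac{\beta(1-\gamma)}2,\qquad \ell=\ln\frac{|A|}{\varepsilon},\qquad m^*=\frac{\ell}{2\sqrt b},\qquad \Lambda=\Big(\frac{\ell^4}{mb^2}\Big)^{1/3}.$$

- For $m\ge(1+o(1))m^*$, we give an algorithm that works on any state space (Theorem 3).
- For $m\le(1-o(1))m^*$, every algorithm needs $e^{\Omega(d)}$ samples (Theorem 6). This covers the data used in [6], and trajectory data, where $m=1$.
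- Above the threshold, the optimal dimension-free sample complexity is $\exp\Theta(\Lambda+\ell+\ln(1/b))$ (Corollary 7). For fixed $\gamma,\varepsilon,|A|$, it is polynomial in $1/\beta$ exactly when $m=\Omega(\beta^{-2}/\log^3(1/\beta))$.
- Under the coefficient conditions of [6], the same threshold and trade-off hold up to constants for statistical query algorithms (Theorem 8).

To our knowledge, neither the threshold nor the trade-off was known. Several of our tools are borrowed. Chebyshev polynomials yield square-root dependence on a margin in [13] and moment-matching lower bounds in [22]. Unbiased estimation from independent copies is used in [4], and multiplicative weights over reward features in [20]. Similar cube-root exponents occur in population recovery [5, 19].

## 2 Preliminaries

In this section we state the IRL problem and the sampling model. The state space $S$ carries a probability measure $\mu$. In the lower bounds, $S=[-1,1]^d$ with opposite faces identified, and $\mu$ is uniform. The action set $A$ is finite with $|A|\ge2$, the kernels $P_a$ are unknown, and $\gamma\in(0,1)$. As in [6], the expert always plays $a_1$.

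**Bellman Optimality Criteria.** For a bounded measurable reward $R$, define the expert's value function and the *gap* by
$$V_R=\sum_{r\ge0}\gamma^rP_{a_1}^rR,\qquad \Gamma_R(s,a)=(P_{a_1}-P_a)V_R(s).$$
The expert is strictly optimal exactly when $\Gamma_R(s,a)>0$ for all $s$ and all $a\ne a_1$. The learner knows features $\phi_1,\dots,\phi_k:S\to[-1,1]$, such as trigonometric basis functions. For $R=\alpha^\top\phi$ we write $\Gamma_\alpha$. This is the quantity $\alpha^\top\mathcal F^{(a)}\phi(s)$ of [6].

**Definition 1** ($\beta$-separability [6, 14]). The problem is $\beta$-separable if some $\bar\alpha$ with $\|\bar\alpha\|_1=1$ has $\Gamma_{\bar\alpha}(s,a)\ge\beta$ for all $s$ and all $a\ne a_1$.

**Definition 2.** A reward $R$ is *$\varepsilon$-correct* if $\mu\{s:\Gamma_R(s,a)\le0\text{ for some }a\ne a_1\}\le\varepsilon$.

Some such relaxation is necessary. We will see that correctness at every state costs $e^{\Omega(d)}$ samples even with an unrestricted generative model.

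**Estimation Problem.** A *call* either draws a fresh state from $\mu$, or applies an action to a state received earlier and returns an independent next state. Calls may be chosen adaptively. A learner has *branching $m$* if it uses each received state in at most $m$ calls. Its sample complexity is its number of calls.

**Conventions.** The parameter $\eta\in(0,1/10]$ measures closeness to the threshold. We assume that $\beta$ and $\varepsilon$ are below a sufficiently small constant depending only on $\eta$. In particular, $\varepsilon\le\eta/66$. The letters $c,C$ denote positive absolute constants, unless a subscript shows a dependence. $T_N$ is the Chebyshev polynomial of degree $N$. Proofs are in the appendices.

## 3 Estimating Bellman violations

We would like to give large weight to the states where the current reward is wrong. With few transitions per state we cannot identify those states, but we can estimate a suitable weight without bias.

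A *probe* at $(s,a)$ plays $a_1$ or $a$ at $s$, each with probability $1/2$. It then plays $a_1$ for $r$ further steps with probability $(1-\gamma)\gamma^r$, ending at a state $X$. It returns $\xi=\phi(X)$ if the first action was $a_1$, and $\xi=-\phi(X)$ otherwise. A probe uses $s$ once. For $\|\alpha\|_1\le1$,
$$\theta:=\mathbb E[\alpha^\top\xi]=\tfrac{1-\gamma}2\,\Gamma_\alpha(s,a)\in[-1,1].$$
In these units the margin is $b$.

Let $j$ be odd with $jb^2\le1/4$. Let $q(\theta)$ be the probability that $j$ independent signs of mean $\theta$ have a negative sum. Define
$$z(\theta)=\frac{2q(\theta)}{q(b)}-1,\qquad w(\theta)=q(\theta)\,\frac{T_N(z(\theta))-1}{z(\theta)-1},\qquad W(\theta)=\frac{w(\theta)}{w(\eta b)},$$
where $N=N_j$ is the least nonnegative integer with $T_N(z(\eta b))\ge33|A|/(\eta\varepsilon)$.

> **Algorithm 1** `EstimateW`
>
> **Input:** state $s$, action $a\neq a_1$, vector $\alpha$ with $\|\alpha\|_1\le1$.
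> 1. Run $jN$ probes at $(s,a)$. Round each $\alpha^\top\xi$ to a random sign with that mean.
> 2. Split the signs into $N$ groups of size $j$. For $0\le i<N$, let $B_i\in\{0,1\}$ indicate that group $i$ has a negative sum.
>
> **Output:** $\displaystyle\widehat W=\frac{2^{N-1}B_0}{w(\eta b)}\prod_{i=1}^{N-1}\Big(\frac{2B_i}{q(b)}-1-\cos\frac{2\pi i}N\Big)$.

**Lemma 1.** *We have $\mathbb E\widehat W=W(\theta)$ and $|\widehat W|\le16^N$. For every $\theta\in[-1,1]$, $W(\theta)\ge0$ and*
$$(b-\theta)W(\theta)\ \ge\ (\eta b-\theta)_+-\frac{\eta\varepsilon b}{2|A|}.\tag{1}$$

Larger groups use more transitions per state, but they lower the degree $N$ and hence the range of the estimate. The next lemma balances the two effects.

**Lemma 2.** *If $m\ge(1+\eta)m^*$, then some odd $j\le1/(4b^2)$ satisfies $jN_j+1\le m$ and $N_j\le C(\ell+\Lambda)$.*

## 4 The IRL algorithm

Our algorithm applies multiplicative weights to probes reweighted by $\widehat W$. It never estimates the transition kernels.

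> **Algorithm 2** `BranchingIRL`
>
> **Input:** $\beta,\gamma,\varepsilon,\eta,m$ and a failure probability $\delta$.
> 1. Take $j,N$ from Lemma 2. Set $M=16^N$, $G=0\in\mathbb R^k$, and
> $$n_0=\Big\lceil72\Big(\frac{M|A|}{\eta\varepsilon b}\Big)^2\ln\frac{2k}\delta\Big\rceil,\qquad \rho=\frac1M\sqrt{\frac{2\ln(2k)}{n_0}}.$$
> 2. For $t=1,\dots,n_0$:
>    - Set $\alpha_{t,i}=\sinh(\rho G_i)\big/\sum_{l}\cosh(\rho G_l)$.
>    - Draw $s\sim\mu$ and a uniform $a\in A\setminus\{a_1\}$.
>    - Compute $\widehat W_t$ by Algorithm 1 on $(s,a,\alpha_t)$.
>    - Run one more probe $\xi_t$ at $(s,a)$, and add $\widehat W_t\xi_t$ to $G$.
>
> **Output:** the reward $\widehat\alpha^\top\phi$, where $\widehat\alpha=\frac1{n_0}\sum_t\alpha_t$.

The weight $W$ is nonnegative, and $\bar\alpha$ has margin $b$ at every state. In expectation, $\bar\alpha$ therefore gains on $\alpha_t$ by at least the mean of the left side of (1). Low regret then forces the violations of the iterates to be small.

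The square root in $m^*$ arises because $W$ may be huge where the reward is wrong. It has to be small only on $[b,1]$, and a Chebyshev polynomial grows like $e^{2N\sqrt b}$ at distance $b$ from the end of that interval.

**Theorem 3.** *Suppose that the problem is $\beta$-separable and $m\ge(1+\eta)m^*$. Algorithm 2 has branching $m$, and with probability at least $1-\delta$,*
$$\int\sum_{a\ne a_1}\Big(1-\frac{\Gamma_{\widehat\alpha}(s,a)}{\eta\beta}\Big)_+d\mu(s)\le\varepsilon.\tag{2}$$
*In particular, its output is $\varepsilon$-correct. Its expected number of calls is at most*
$$e^{C\Lambda}\Big(\frac{|A|}\varepsilon\Big)^{C}\,\frac{\ln(2k/\delta)}{b^4(1-\gamma)}.$$

**Remark.** Inequality (2) also controls behavior. Suppose that a policy does at least as well as the expert under the learned reward, starting from $\mu$, and that its normalized discounted state distribution is at most $B\mu$. By the performance difference identity [9], its average gap is nonpositive. By (2), it then deviates from the expert with discounted frequency at most $B\varepsilon$.

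## 5 Lower bounds in $d$-dimensions

We now show that Theorem 3 has the right threshold and the right trade-off. The idea is to hide a random number $y$ in the transition law of each state. Only the first $m$ moments of $y$ affect $m$ transitions from that state.

Call a family of probability measures $Q_y$ *affine* if $dQ_y/dQ_0=1+yh$ for some function $h$. Call it *regular* if also $\int h^2dQ_0\le12$. For laws $\nu,\nu'$ of $y$, let $\zeta$ be the total variation distance between $\int Q_y^{\otimes m}d\nu$ and $\int Q_y^{\otimes m}d\nu'$.

**Lemma 4.** *In each case below, there are finitely supported laws $\nu$ on $[0,r]$ and $\nu'$ on $\{-\kappa\}\cup[0,r]$ with the stated properties.*

*(a) If $0<\kappa\le r$, then $\nu'(-\kappa)\ge e^{-2m\sqrt{\kappa/r}}$, and $\zeta=0$ for every affine family.*

*(b) If $0<\kappa\le r=1/10$ and $\ell\ge4$, then $\nu'(-\kappa)\ge e^{-\ell/2}$, and every regular family has*
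$$\zeta\le\exp\Big(-\tfrac1{120}\big(\ell^4/(m\kappa^2)\big)^{1/3}\Big).$$
*Moreover, $\zeta=0$ when $m\le\ell/(13\sqrt\kappa)$.*

To keep the dynamics smooth, nearby states must share their hidden number. The next lemma provides regions that cover a constant fraction of the space, although random states rarely fall in the same one.

**Lemma 5.** *For every $D\geq1$ there are finitely many disjoint cells $U_l\subset[-1,1]^D$ and smooth periodic functions $\psi_l:[-1,1]^D\to[0,1]$, supported in $U_l$, such that*
$$\sum_l\mu\{\psi_l=1\}\ge c,\qquad\sum_l\mu(U_l)^2\le Ce^{-cD}.$$
*Every partial derivative of $\psi_l$ of order $p$ is bounded by a constant $C_p$.*

**Theorem 6.** *Let $k=\lceil32/\eta\rceil$, $\phi_i(s)=\cos\pi s_i$ and $d\ge C_\eta\ell$. Consider the $\beta$-separable problems whose transition densities relative to $\mu$ have all partial derivatives of order $p$ bounded by $C_{p,\eta}$, for every $p\geq0$. Suppose that a learner with branching $m$ makes at most $n$ calls and returns an $\varepsilon$-correct reward with probability at least $2/3$ on each of them.*

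*(a) If $m\le(1-4\eta)m^*$, then $n\ge e^{cd}$.*

*With $\eta=1/10$, the following also hold.*

*(b) For every $m$, $n\ge c\min\{e^{cd},e^{c\Lambda}\}$.*

*(c) $n\ge ce^{\ell/2}/b$, even if the learner may query arbitrary states any number of times.*

The learner here may return any bounded measurable reward, including one outside the span of the features. Taking $|A|=2$ and $\ell=d/C$ in (c) shows that correctness at every state needs $e^{\Omega(d)}$ calls, as anticipated in [6, Section 7].

Let $n^*(m)$ be the least number of calls that suffices, in every dimension, for a learner with branching $m$ to return an $\varepsilon$-correct reward with probability $2/3$ on all $\beta$-separable problems with $k=\lceil32/\eta\rceil$ features.

**Corollary 7.** *If $m\le(1-4\eta)m^*$, then $n^*(m)=\infty$. If $m\ge(1+\eta)m^*$, then*
$$\ln n^*(m)=\Theta\Big(\Big(\frac{\ell^4}{mb^2}\Big)^{1/3}+\ell+\ln\frac1b\Big),$$
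*with absolute implied constants.*

## 6 Fourier instantiation

The main theorem of [6] assumes Lipschitz gaps and a bound on Fourier coefficients. Take the basis consisting of $1$, $\cos\pi\langle z,s\rangle$ and $\sin\pi\langle z,s\rangle$, for nonzero $z\in\mathbb Z^d$ up to sign. Let row $i$ of $\mathcal Z^{(a)}$ hold the coefficients of $P_a$ applied to the $i$-th basis function. The assumption is that the largest absolute row sum $\|\mathcal Z^{(a)}\|_\infty$ is below $1/(2\gamma)$. The instances of Theorem 6 need not satisfy it. We show that an obstacle remains when it holds.

An *example* is a uniform state together with $m$ independent trajectories for each action, each starting with that action and then following the expert. A *statistical query* [11] of tolerance $\tau\le1$ asks for the mean of a $[-1,1]$-valued function of an example, and receives it to within $\tau$. The estimator of [6] uses its data only through means of this kind.

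**Theorem 8.** *Let $\gamma<1/2$ and $|A|=2$. For each $m$ and $d$ there is a family of $\beta$-separable problems, with features $\cos\pi s_1$ and $\sin\pi s_1$, with the following properties.*

*(i) The gap of every basis function is Lipschitz in each coordinate, with a constant independent of $d$.*

*(ii) $\|\mathcal Z^{(a)}\|_\infty=1$ for both actions.*

*(iii) If $m\le cm^*$ or $\tau\ge4e^{-c\Lambda}$, then finding an $\varepsilon$-correct reward with probability $2/3$ takes at least $c\,2^d\tau^3/m$ queries of tolerance $\tau$.*

Conversely, Algorithm 2 needs only the means of $\widehat W_t\xi_t$, to within $\eta\varepsilon b/(8|A|)$ in each coordinate. Above the threshold it therefore runs with tolerance $b\,e^{-O(\ell+\Lambda)}$ and a number of queries independent of $d$.

## 7 Discussion

The sampling scheme of [6] cannot avoid exponential dependence on dimension for general smooth dynamics, however the samples are processed. Drawing about $m^*$ transitions per state removes that dependence for $\varepsilon$-correct rewards. A sample complexity polynomial in $1/\beta$ requires far more, within a logarithmic power of $\beta^{-2}$ per state.

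Our bounds do not determine the constant multiplying $\Lambda$, and we have not optimized the polynomial factors in Theorem 3. Theorem 8 applies only to statistical query algorithms and locates their threshold only up to a constant. It would also be useful to understand simulators that can return to a state only approximately.

## Appendix A: Proofs of lemmas and theorems

We use the standard facts
$$T_N(z)-1=2^{N-1}\prod_{i=0}^{N-1}\Big(z-\cos\frac{2\pi i}N\Big),\qquad \tfrac12\big(1+\sqrt{2u}\big)^N\le T_N(1+u)\le e^{N\sqrt{2u}}\quad(u\ge0).\tag{3}$$

### A.1 Proof of Lemma 1

Put $\lambda=b\sqrt j\le1/2$. Differentiating the binomial tail gives
$$-q'(\theta)=c_j(1-\theta^2)^{(j-1)/2},\qquad c_j=\frac j{2^j}\binom{j-1}{(j-1)/2}\in\Big[\frac{\sqrt j}3,\frac{\sqrt j}2\Big].$$
Thus $\sqrt j/4\le-q'\le\sqrt j/2$ on $[0,b]$. Since $q(0)=1/2$,
$$\tfrac14\le q(b)\le\tfrac12,\qquad \lambda/2\le z(\eta b)-1\le4\lambda.\tag{4}$$

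The polynomial $(T_N(z)-1)/(z-1)$ is nonnegative for $z\ge-1$, equals $N^2$ at $1$, and is nondecreasing for $z\ge1$. Hence $W\ge0$ everywhere, $W\ge1$ on $[-1,\eta b]$, and $w(\eta b)\ge1/4$. This proves (1) for $\theta\le b$.

The $B_i$ are independent with mean $q(\theta)$, so (3) gives $\mathbb E\widehat W=W(\theta)$. Each factor in the product has absolute value at most $8$, so $|\widehat W|\le4\cdot16^{N-1}$.

Now let $b<\theta<1$; the case $\theta=1$ follows by continuity. The function $q$ is the tail of a log-concave density, so it is log-concave. Also $-q'(b)/q(b)\ge\sqrt j/2$. Therefore $q(b)/q(\theta)\ge1+\sqrt j(\theta-b)/2$. Since $|T_N|\le1$ on $[-1,1]$,
$$w(\theta)\le\frac{2q(\theta)}{1-z(\theta)}=\frac{q(b)}{q(b)/q(\theta)-1}\le\frac{b}{\lambda(\theta-b)}.$$
By (4) and the choice of $N$,
$$w(\eta b)\ge\frac14\cdot\frac{32|A|/(\eta\varepsilon)}{4\lambda}=\frac{2|A|}{\eta\varepsilon\lambda}.$$
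Dividing gives $(\theta-b)W(\theta)\le\eta\varepsilon b/(2|A|)$, which completes (1). ∎

### A.2 Proof of Lemma 2

For $j=1$ we have $z(\eta b)-1=2(1-\eta)b/(1-b)$. By (3),
$$N_1+1\le2+\frac{\ell+\ln(66/\eta)}{\ln\big(1+2\sqrt{(1-\eta)b}\big)}.$$
As $\ell\to\infty$ and $b\to0$, the ratio of the right side to $m^*$ tends to $(1-\eta)^{-1/2}<1+\eta$. So $N_1+1\le m$ under our conventions.

For general $j$, (3) and (4) give $N_j\le C\ell b^{-1/2}j^{-1/4}$. Take the largest odd $j\le1/(4b^2)$ with $jN_j+1\le m$. If $j+2>1/(4b^2)$, then $N_j\le C\ell$. Otherwise
$$m<(j+2)N_{j+2}+1\le C\ell b^{-1/2}j^{3/4}.$$
Then $j^{1/4}\ge c(m\sqrt b/\ell)^{1/3}$, and hence $N_j\le C\Lambda$. ∎

### A.3 Proof of Theorem 3

Each fresh state is used $jN+1\le m$ times, and every other state at most once.

The vector $\alpha_t$ is the exponentially weighted average of the $2k$ vertices of the unit $\ell_1$ ball. Over $n_0$ rounds with gains in $[-M,M]$, exponential weights with rate $\rho$ has regret at most $M\sqrt{2n_0\ln(2k)}$ against every vertex [3, Theorem 2.2]. The same bound holds against $\bar\alpha$. Thus the variables $D_t=\widehat W_t\,\xi_t^\top(\bar\alpha-\alpha_t)\in[-2M,2M]$ satisfy
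$$\sum_tD_t\le M\sqrt{2n_0\ln(2k)}.$$

Write $\theta_\alpha=\frac{1-\gamma}2\Gamma_\alpha$ and $L(\alpha)=\mathbb E_{s,a}(\eta b-\theta_\alpha(s,a))_+$. Given the past and $(s,a)$, the variables $\widehat W_t$ and $\xi_t$ are independent. Lemma 1 and $\theta_{\bar\alpha}\ge b$ give
$$\mathbb E[D_t\mid\text{past}]=\mathbb E_{s,a}\big[W(\theta_{\alpha_t})(\theta_{\bar\alpha}-\theta_{\alpha_t})\big]\ge L(\alpha_t)-\frac{\eta\varepsilon b}{2|A|}.$$
By the Azuma–Hoeffding inequality, with probability at least $1-\delta$ the sum of these conditional means exceeds $\sum_tD_t$ by at most $2M\sqrt{2n_0\ln(1/\delta)}$. Since $L$ is convex,
$$L(\widehat\alpha)\le\frac{\eta\varepsilon b}{2|A|}+3M\sqrt{\frac{2\ln(2k/\delta)}{n_0}}\le\frac{\eta\varepsilon b}{|A|}.$$
Multiplying by $(|A|-1)/(\eta b)$ gives (2). The integrand in (2) is at least $1$ wherever some gap is nonpositive, so the output is $\varepsilon$-correct.

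The expected number of calls is $n_0\big(1+(jN+1)/(1-\gamma)\big)$. Lemma 2 and $1/\eta\le1/\varepsilon$ give the stated bound. ∎

### A.4 Proof of Lemma 4

Fix $N\ge1$ and $0<\kappa\le r$. Let $y_i=\frac r2(1-\cos(i\pi/N))$ for $0\le i\le N$. Lagrange interpolation gives numbers $L_i$, of sign $(-1)^i$, such that $p(-\kappa)=\sum_iL_ip(y_i)$ whenever $\deg p\le N$. Taking $p=1$ and $p(y)=T_N(1-2y/r)$ gives
$$\sum_iL_i=1,\qquad\sum_i|L_i|=T_N(1+2\kappa/r)=:T.$$
Therefore
$$\nu=\frac2{T+1}\sum_{i\text{ even}}L_i\delta_{y_i},\qquad\nu'=\frac2{T+1}\Big(\delta_{-\kappa}+\sum_{i\text{ odd}}|L_i|\delta_{y_i}\Big)$$
are probability measures with the same first $N$ moments. By (3), $\nu'(-\kappa)\ge e^{-2N\sqrt{\kappa/r}}$.

The density of $Q_y^{\otimes m}$ relative to $Q_0^{\otimes m}$ is $\sum_{I\subset[m]}y^{|I|}\prod_{l\in I}h(X_l)$. It has degree $m$ in $y$, so taking $N=m$ proves (a).

The products in this expansion are orthogonal, since $\int h\,dQ_0=0$. The $i$-th moments of $\nu$ and $\nu'$ differ by at most $2r^i$. For a regular family with $N\ge140mr^2$, the Cauchy–Schwarz inequality gives
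$$(2\zeta)^2\le\sum_{i>N}\binom mi12^i(2r^i)^2\le4\sum_{i>N}\Big(\frac{12emr^2}{i}\Big)^i\le4\sum_{i>N}4^{-i}.\tag{5}$$
Hence $\zeta\le2^{-N}$.

We turn to (b). If $m\le\ell/(13\sqrt\kappa)$, apply (a). Otherwise put $\Lambda'=(\ell^4/(m\kappa^2))^{1/3}$, which is at most $3\ell/\sqrt\kappa$, and let $N=\lfloor\Lambda'/40\rfloor$.

If $N\ge\ell/4$, run the construction on $[0,r']$ with $r'=16N^2\kappa/\ell^2$. Then $\kappa\le r'\le1/10$, $2N\sqrt{\kappa/r'}=\ell/2$, and
$$140m(r')^2=35840\,N(N/\Lambda')^3\le N.$$
So (5) gives $\zeta\le2^{-N}\le e^{-\Lambda'/120}$.

If $N<\ell/4$, then $\Lambda'\le20\ell$. Take
$$\nu=\delta_0,\qquad\nu'=(1-e^{-\ell/2})\delta_0+e^{-\ell/2}\delta_{-\kappa}.\tag{6}$$
Then $\zeta\le e^{-\ell/2}\le e^{-\Lambda'/40}$. ∎

### A.5 Proof of Lemma 5

We smooth a random partition. Building cells from random translates of a density is an idea of [12], and we use the Poisson form of correlated sampling from [17].

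Let $f(x)=\prod_{i=1}^D(1+\frac12\cos\pi x_i)$, a density relative to $\mu$. Let $(o_l,t_l)$ be a Poisson process on $[-1,1]^D\times(0,\infty)$ with intensity $\mu\otimes dt$. Define
$$g_l(x)=\Big(\frac{f(x-o_l)}{t_l}\Big)^2,\qquad p_l=\frac{g_l}{\sum_ig_i},\qquad U_l=\{p_l>1/2\},\qquad\psi_l=\chi(p_l).$$
Here $\chi:[0,1]\to[0,1]$ is a fixed smooth function that vanishes below $0.6$ and equals $1$ above $0.7$. Almost surely $\sum_lt_l^{-2}<\infty$. The cells are disjoint. Only finitely many are nonempty, because $f$ is bounded above and away from zero.

A derivative of order $p$ touches at most $p$ factors of $f^2$, so it is bounded by $C_pg_l$ when applied to $g_l$. The corresponding bound holds for $\sum_ig_i$. The quotient and chain rules now bound the derivatives of $\psi_l$ independently of $D$.

Fix $x$. The points $(o_l,t_l/f(x-o_l))$ form a Poisson process with intensity $f(x-o)\,d\mu(o)\,dt$. This has two consequences.

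First, the law of $\max_lp_l(x)$ depends on neither $x$ nor $D$, and it exceeds $0.7$ with positive probability. So $\mathbb E\sum_l\mu\{\psi_l=1\}\ge2c_0$ for an absolute constant $c_0>0$.

Second, the center $o_l$ of the maximizing index has density $f(x-\cdot)$. Two points $x,x'$ therefore lie in the same cell with probability at most
$$\int\min\{f(x-o),f(x'-o)\}\,d\mu(o)\le\int\sqrt{f(x-o)f(x'-o)}\,d\mu(o).$$
Averaging over $x,x'$ gives $\mathbb E\sum_l\mu(U_l)^2\le(\int\sqrt f\,d\mu)^2=e^{-cD}$.

The sum $\sum_l\mu\{\psi_l=1\}$ is at most $1$, so it is at least $c_0$ with probability at least $c_0$. By Markov's inequality, $\sum_l\mu(U_l)^2$ exceeds $(2/c_0)e^{-cD}$ with probability at most $c_0/2$. Some realization satisfies both bounds. ∎

### A.6 Proof of Theorem 6

Set $t=(1+4\eta)b$ and $\kappa=(1+\eta)t$. Choose $\nu,\nu'$ as follows.

- For (a), use Lemma 4(a) with $r=1-\eta$.
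- For (b), use Lemma 4(b).
- For (c), use (6).

In each case $\nu'(-\kappa)\ge e^{-(1-\eta)\ell}$. For (a), this follows from
$$1-4\eta\le\frac{(1-\eta)^{3/2}}{\sqrt{(1+\eta)(1+4\eta)}}.$$

**Step 1: the MDPs.** Write $s=(s_1,\dots,s_k,u,x)$ with $x\in[-1,1]^D$ and $D=d-k-1$. Take the functions $\psi_l(x)$ of Lemma 5. For $1\le i\le k$ and $a\ne a_1$, put
$$y_{i,a}(x)=\sum_l\psi_l(x)Y_{i,a,l},$$
where the *labels* $Y_{i,a,l}$ are independent. In *world* $\omega\in\{1,\dots,k\}$, labels with $i=\omega$ have law $\nu'$ and the others have law $\nu$. In the *null world*, all have law $\nu$.

We first describe transitions between finitely many *modes*. A "random sink" is uniform on sinks $1,\dots,k$.

| Mode | Next mode under $a_1$ | Next mode under $a\ne a_1$ |
|---|---|---|
| sink $i$, $0\le i\le k$ | sink $i$ | penalty |
| penalty | sink $0$ | penalty |
| guard $i$, $1\le i\le k$ | random sink | sink $0$ w.p. $2/k$; else sink $i$ |
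| test $i$, $1\le i\le k$ | sink $0$ w.p. $\eta-t$; random sink w.p. $t$; else sink $i$ | sink $0$ w.p. $\eta+y_{i,a}(x)$; else sink $i$ |

Assign disjoint closed arcs $I_e$ of the $u$-circle to the modes $e$. Fix a smooth partition of unity $\{\sigma_e\}$ with $\sigma_e=1$ on $I_e$. From state $s$, choose mode $e$ with probability $\sigma_e(u)$, and choose the next mode $e'$ from the table. Then *enter* $e'$ by drawing the coordinates of the next state independently:

- $u'$ has a fixed smooth density supported in $I_{e'}$.
- $x'$ is uniform.
- $s'_i$ has a fixed smooth density with a prescribed value of $\mathbb E\cos\pi s'_i$. This value is $-(1-\eta)$ for the penalty, $-(1-2\eta)$ for sinks $0$ and $i$, and $1-2\eta$ for the other sinks.

Guards and tests are never entered. By Lemma 5 and the disjointness of the cells, the densities satisfy the derivative bounds. The kernel $P_{a_1}$ does not depend on the labels.

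For any reward $R$, let $V(e)$ be the mean of $V_R$ on entering $e$. Put $v_i=V(\text{sink }i)-V(\text{sink }0)$ and $\bar v=\frac1k\sum_{i=1}^kv_i$. These numbers depend only on $R$. The gap at $s$ is the $\sigma_e(u)$-weighted average of the gaps of the modes, and
$$\text{guard }i:\ \ \bar v-(1-2/k)v_i,\qquad\qquad\text{test }i:\ \ t\bar v+y_{i,a}(x)v_i.\tag{7}$$

**Step 2: separability.** In world $\omega$ take $R=\phi_\omega$. Then $v_\omega=0$, and $v_i=v^*:=2(1-2\eta)/(1-\gamma)$ for $i\ne\omega$. Also $V(\text{penalty})=V(\text{sink }0)-\eta$. The gap is thus at least $\eta$ at the sinks and the penalty, and at least $v^*/k$ at the guards. Both exceed $\beta$. At a test, $y_{i,a}v_i\ge0$, so the gap is at least
$$t\bar v=\beta(1+4\eta)(1-2\eta)(1-1/k)\ge\beta.$$
Every realization of the labels is therefore $\beta$-separable.

**Step 3: a correct reward reveals the world.** In world $\omega$, call cell $l$ *negative* if $Y_{\omega,a,l}=-\kappa$ for some $a$. Cells are negative independently, each with probability at least
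$$\tfrac12\min\{1,(|A|-1)e^{-(1-\eta)\ell}\}\ge\tfrac14\varepsilon^{1-\eta}.$$
Consider the states with $u\in I_{\text{test }\omega}$ and $\psi_l(x)=1$ for some negative cell $l$. Their measure has mean at least $c_\eta\varepsilon^{1-\eta}\ge2\varepsilon$ and variance at most $Ce^{-cD}$. Since $d\ge C_\eta\ell$, Chebyshev's inequality shows that it exceeds $\varepsilon$ with probability at least $5/6$.

Each guard arc also has measure greater than $\varepsilon$. On the event above, (7) shows that every $\varepsilon$-correct reward satisfies
$$(1-2/k)v_i<\bar v\ \text{ for all }i,\qquad(1+\eta)v_\omega<\bar v.\tag{8}$$
Thus the learner's output satisfies (8) with probability at least $1/2$ in world $\omega$.

One reward can satisfy (8) for at most $k/4$ values of $\omega$. Indeed, averaging the first inequalities gives $\bar v>0$, so we may scale to $\bar v=1$. Then all $v_i\le1+4/k$, while (8) requires $v_\omega\le1-\eta/2$. The fraction of such $\omega$ is at most $8/(k\eta)\le1/4$.

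Hence, for some $\omega$, the output satisfies (8) with probability at most $1/4$ in the null world. The learner's transcripts in these two worlds are at total variation distance at least $1/4$.

**Step 4: the worlds are hard to distinguish.** Condition on the labels with $i\ne\omega$, which have the same law in both worlds.

For (a) and (b), every call returns a state whose $x$-part is uniform and independent of the past. Generate these $n$ parts in advance. Two lie in the same cell with probability at most $Cn^2e^{-cD}$. Condition on values for which this does not happen. Different pairs of a received state and an action then depend on different labels.

When the learner first applies an action $a\neq a_1$ to a received state, generate and reveal the next modes of all $m$ possible calls with that pair. Later calls with the pair use this batch. The relevant label $Y$, if there is one, is independent of everything revealed so far. Given $Y$, the batch is an i.i.d. sample from
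$$Q_Y=Q_0+Y\sigma\psi\,(\delta_{\text{sink }0}-\delta_{\text{sink }\omega}),$$
where $\sigma=\sigma_{\text{test }\omega}(u)$ and $\psi=\psi_l(x)$. The measure $Q_0$ gives these two sinks mass at least $\sigma\eta$ and $\sigma(1-\eta)$. So the family is affine, with $\int h^2dQ_0\le1/\eta+1/(1-\eta)$. It is regular when $\eta=1/10$.

There are at most $n$ batches. Each can be coupled across the two worlds with failure probability at most the bound on $\zeta$ in Lemma 4, and all other randomness can be shared. Thus
$$\tfrac14\le Cn^2e^{-cD}+n\zeta.$$
Using $\zeta=0$ gives (a), and using $\zeta\le e^{-c\Lambda}$ gives (b).

For (c), all labels vanish in the null world. The queries of the null run are thus independent of the labels of world $\omega$. Couple the two runs until they first disagree. Each call causes a disagreement with probability at most $|y_{\omega,a}(x)|$, whose mean at a query of the null run is at most $\kappa e^{-\ell/2}$. Hence $1/4\le n\kappa e^{-\ell/2}$, however the queries are chosen. Since $\kappa\le2b$, (c) follows. ∎

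### A.7 Proof of Corollary 7

For the lower bounds, let $d\to\infty$ in Theorem 6. Parts (b) and (c) use $320\le k$ features, and adding features preserves separability. For the upper bound, apply Theorem 3 with $\delta=1/6$, and stop the algorithm after six times the bound on its expected number of calls. ∎

## Appendix B: Fourier instantiation

We prove Theorem 8. We place a one-dimensional problem with matching moments along a hidden direction, as in [7], and use the orthogonality argument of [2].

Take $\nu,\nu'$ from Lemma 4(b) with $\kappa=4\beta$. Since $\beta/4\le b\le\beta/2$, the hypothesis in (iii) gives $\zeta\le\tau/4$.

Let $Y\sim\nu$ and $Y'\sim\nu'$. In world 1, let $y\in\mathbb R^2$ equal $(0,0)$, $(Y,0)$ or $(0,Y')$, each with probability $1/3$. In world 2, exchange the coordinates. Let $\Psi$ be independent and uniform on $[0,1]$.

**Step 1: a function with small coefficients.** We construct a piecewise linear map $G_\omega$ from the circle $[-1,1]$ to $\mathbb R^2$ that sends the uniform law to the law of $\Psi y$.

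Fix an open half-axis on which $y$ has atoms of masses $p_i$ at distances $r_i>0$ from the origin. The probability that $\Psi y$ lies on this half-axis beyond distance $v$ is
$$F(v)=\sum_ip_i(1-v/r_i)_+.$$
On $[0,\max_ir_i]$ this function is convex, piecewise linear and strictly decreasing. Its inverse, extended by zero to $[0,1]$, is convex, piecewise linear and nonincreasing. Hence the bump $u\mapsto F^{-1}(|u|)$ is a nonnegative combination of tents $(1-|u|/h)_+$ with $h\leq1$, of total weight $\max_ir_i\le1/10$. It exceeds $v$ with probability $F(v)$.

Each tent has nonnegative cosine coefficients summing to $1$. After any translation, the bump therefore has coefficient $\ell_1$-norm at most $\sqrt2/10$. There are at most three bumps, and their supports have total measure at most $2/3$. Translate them to disjoint arcs, point each along its half-axis, and let $G_\omega$ be their sum.

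**Step 2: the MDPs.** Let $\phi(s)=(\cos\pi s_1,\sin\pi s_1)$. For $z\in\{1\}\times\{0,1\}^{d-1}$, define densities relative to $\mu$ by
$$P_{a_1}(s'|s)=1,\qquad P_{a_2}(s'|s)=1-2g(s)^\top\phi(s'),\qquad g(s)=(\beta,\beta)+G_\omega(\langle z,s\rangle\bmod2).$$
They are positive. Here $V_R-R$ is constant, so $\Gamma_R(s,a_2)=g(s)^\top v$ with $v=2\int R\phi\,d\mu$. The reward $\phi_\omega$ has gap $g_\omega\ge\beta$, and (i) holds.

Both kernels fix the constant function. The kernel $P_{a_2}$ maps $\phi_i$ to $-g_i$, whose coefficient norm is at most $\beta+2\sqrt2/10<1$. All other images of basis functions vanish. This proves (ii).

In world 1, $g=(\beta,\beta)$ on a set of measure at least $1/3$. Also, $g_1=\beta$ and $g_2\le-\beta$ on a set of measure at least $e^{-\ell/2}/6>\varepsilon$. So an $\varepsilon$-correct reward has $v_1+v_2>0$ and $v_1>Kv_2$ for some $K\ge1$. Together these imply $v_1>v_2$. In world 2 the same argument gives $v_2>v_1$.

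**Step 3: one query excludes few directions.** Let $\mathcal D_{\omega,z}$ be the law of an example. Let $\mathcal D_\omega$ be the law obtained by replacing $\langle z,s\rangle$ at the start state with an independent uniform point of the circle. Only the $m$ first transitions under $a_2$ depend on $g$.

Given $\Psi$ and the axis, the law of such a transition is an affine family with $|h|\le3$, so it is regular. Thus $\mathcal D_1$ and $\mathcal D_2$ are within total variation $\zeta$, and the means of any query under them differ by at most $\tau/2$.

Fix a query and a world. The values of $G_\omega$ lie on two segments. We can therefore split the circle into $J\le Cm/\tau$ sets $E_l$, of measures $e_l$, on each of which $G_\omega$ varies by at most $\tau/(48m)$ in each coordinate. Replacing $G_\omega$ by a representative value on each set changes the mean of the query by at most $\tau/16$, under either $\mathcal D_{\omega,z}$ or $\mathcal D_\omega$.

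Let $f_l(s)\in[-1,1]$ be the conditional mean of the query given $s$ when the $l$-th representative is used. The means under $\mathcal D_{\omega,z}$ and $\mathcal D_\omega$ then differ by at most $\tau/8+|\Delta_z|$, where
$$\Delta_z=\sum_{l=1}^J\int f_l(s)\big(\mathbf 1[\langle z,s\rangle\bmod 2\in E_l]-e_l\big)\,d\mu(s).$$
Distinct directions $z,z'$ are linearly independent, so $\langle z,s\rangle$ and $\langle z',s\rangle$ are independent and uniform modulo $2$. For fixed $l$, the centered indicators are therefore orthogonal as $z$ varies, and each has squared norm at most $e_l$. The Bessel and Cauchy–Schwarz inequalities give
$$\sum_z\Delta_z^2\le J\sum_le_l=J.$$
Hence at most $Cm/\tau^3$ directions have $|\Delta_z|>\tau/4$ in either world. For every other direction, the mean under $\mathcal D_1$ is a legal answer in both worlds.

**Step 4: conclusion.** Choose $\omega$ and $z$ uniformly. Let the oracle answer with the mean under $\mathcal D_1$ whenever that is legal, and with the true mean otherwise. Fix the learner's random bits, and consider the run in which every answer is the mean under $\mathcal D_1$.

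If this run makes at most $c\,2^d\tau^3/m$ queries, then for at least $9/10$ of the directions it is the actual run in both worlds. By Step 2, its output is $\varepsilon$-correct in at most one of them. The success probability is therefore at most $1/2+1/10<2/3$. ∎
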